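\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Generalization for Spiked Least Squares Regression\\ From One $2\times2$ Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Sonthalia gave closed formulas for the risk of two least squares problems whose design is a rank-one spike plus isotropic noise. Their derivation expands a pseudoinverse and estimates the resulting quadratic forms one at a time. We give a short proof that needs no such expansion. The spike enters through one $2\times2$ determinant, and the variance terms are derivatives in the ridge parameter. One argument covers both sides of the interpolation threshold, with or without regularization, for every spike strength. The original statements need three corrections, two to the remainder and one to the overparameterized signal-plus-noise formula. We prove the corrected statements and show that each correction is necessary.
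\end{abstract}

\section{Introduction}

One large gradient step adds a low-rank term to the feature matrix of a two-layer network \cite{ba,moniri}. To model regression on such features, Li and Sonthalia \cite{LS} take the design
\[
 X=\theta vu^T+A\in\R^{n\times d},
\]
where $u,v$ are unit vectors and $A$ is noise. Their main results, Theorems 3 and 4 of \cite{LS}, give the risk for two kinds of target. These include contributions of the spike that vanish in the proportional limit.

The proof in \cite{LS} uses two cases of Meyer's pseudoinverse formula \cite{meyer}, twenty-two lemmas, three propositions and computer algebra. We use five short lemmas, and all the algebra is done by hand. The saving comes from updating for the spike first and differentiating afterwards, so that no perturbed matrix is ever squared.

\paragraph{Contributions}
\begin{enumerate}
\item We derive both risks from one deterministic identity and one Gaussian integration by parts (Theorems \ref{thm:spn} and \ref{thm:so}). No lemma of \cite{LS} is used, and the Marchenko--Pastur law is not assumed.
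\item We give explicit error bounds on a range of parameters that contains the range in \cite{LS}. In particular, the spike strengths are unrestricted.
\item We correct the statements, which are \emph{false as printed} (Proposition \ref{prop:sharp}). The signal-only formula and the underparameterized signal-plus-noise formula are recovered term for term. Their $o(1/d)$ remainder, however, requires one more term, independent of the spike, and a bound on the test spike. In the overparameterized signal-plus-noise formula, the part that depends on the target must also be changed.
\end{enumerate}

\paragraph{Other Related Works}
The pseudoinverse expansion was developed for denoising in \cite{SN,kausik,XLS}. The closest later work we know is \cite{LS25}. It treats the unregularized estimator when $v$ is Gaussian, and its Theorem 1 agrees to leading order with our corrected overparameterized formula.

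Our tools are known. The reduction of a rank-one rectangular perturbation to a $2\times2$ determinant is used by Benaych-Georges and Nadakuditi \cite{BGN} to locate outlying singular values. The same scalar occurs in \cite{LS} as the denominator in Meyer's formula. Differentiation in the ridge parameter is standard \cite{DW,hastie}. So is the combination of integration by parts with the Poincar\'e inequality \cite{PS}. The extra term we find is an instance of the correction to the mean of a linear spectral statistic for real matrices \cite{BS}.

\paragraph{Paper structure}
Section \ref{sec:background} lists the facts we quote, and Section \ref{sec:setting} fixes the model. Section \ref{sec:theory} states the results and compares them with \cite{LS}. Appendices \ref{app:so} and \ref{app:spn} contain the complete proofs of the two theorems. Appendix \ref{app:extra} gives the counterexamples and an extension to dependent noise entries.

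\section{Challenges With a Direct Expansion}\label{sec:background}

\subsection{Random Matrix Theory Background}

Throughout, $c=d/n$ stays in a fixed compact subset of $(0,\infty)\setminus\{1\}$, and $\lambda$ stays in a fixed interval $[0,\Lambda]$. Primes denote derivatives in $\lambda$, and $\|Y\|_k=(\E|Y|^k)^{1/k}$. Bounds hold for large $d$. Their constants depend only on these two sets and on the orders of the moments and derivatives involved.

Let $A\in\R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $g$ be a smooth function such that $g$ and $\nabla g$ grow at most polynomially. We quote three standard facts.
\begin{itemize}
\item[(G1)] \emph{Integration by parts:} $\E[A_{ij}g(A)]=d^{-1}\E[\partial_{ij}g(A)]$.
\item[(G2)] \emph{Poincar\'e inequality in $L^k$} \cite{pisier}: $\|g-\E g\|_k\le C_kd^{-1/2}\big\|\,\|\nabla g\|_F\big\|_k$.
\item[(G3)] \emph{Conditioning:} $K=1+\|A\|+\|A^\dagger\|$ satisfies $\|K\|_k=O(1)$ for each $k$.
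\end{itemize}
Fact (G3) follows by integrating the tail bounds in \cite[Theorem II.13]{DS} and \cite[Proposition 10.4]{HMT}. For $x\ge1$ and $r=|n-d|+1\ge5$, these read
\[
 \mathbb P\big(\sqrt d\,\|A\|\ge\sqrt n+\sqrt d+x\big)\le e^{-x^2/2},\qquad
 \mathbb P\big(\|A^\dagger\|\ge ex\sqrt{d\max(n,d)}/r\big)\le x^{-r}.
\]

The risks are expressed through the smaller root $\phi$ of
\begin{equation}\label{eq:quad}
 (1-\phi)(c-\phi)=c\lambda\phi .
\end{equation}
Explicitly,
\begin{equation}\label{eq:phi}
 T=\sqrt{(1+c+c\lambda)^2-4c},\qquad
 \phi=\frac{1+c+c\lambda-T}{2}=\frac{2c}{1+c+c\lambda+T},\qquad
 \psi:=-\phi'=\frac{c\phi}{T}.
\end{equation}
Since $T\ge|1-c|$, all three functions are bounded away from $0$ and $\infty$ and have bounded derivatives. Also $\phi\le\phi(0)=\min(1,c)$.

\subsection{Challenges With the Spike}

The risk is quadratic in the pseudoinverse, so substituting a rank-one update produces many products of dependent quadratic forms. The spike may also grow with $d$, and it appears in a random denominator. Finally, it changes the main variance term only by a fraction of order $1/d$. We avoid the products by writing squared norms as derivatives. We handle the other two issues by normalizing the denominator and by computing the change in the variance exactly before taking expectations.

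\section{Problem Setting}\label{sec:setting}

\subsection{Data Model}

The training design is $X=Z+A$, where $Z=\theta vu^T$, $\theta\ge0$, and $u\in\R^d$, $v\in\R^n$ are fixed unit vectors. As in \cite{LS}, the entries of $A$ are i.i.d.\ with mean zero and variance $\tau^2/d$, and the law of $A$ is invariant under orthogonal maps on either side.

These assumptions force $A$ to be Gaussian, by Maxwell's classical argument: $(A_{11}+A_{12})/\sqrt2$ has the law of $A_{11}$, so one can iterate and apply the central limit theorem. Proposition \ref{prop:dep} treats invariant noise without independence.

The test design $X_{tst}=Z_{tst}+A_{tst}$ has $n_{tst}$ rows, the same $u$, and parameters $\theta_{tst},\tau_{tst}$. It is independent of the training data.

\subsection{Target Functions}

Fix $\beta_*\in\R^d$. The \emph{signal-only} target is $y=Z\beta_*+\varepsilon$, and the \emph{signal-plus-noise} target is $y=X\beta_*+\varepsilon$. The vector $\varepsilon$ is independent of $A$, with mean zero and covariance $\tau_\varepsilon^2I$.

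\subsection{Estimators and Risk}

For the first target, $\beta_{so}$ minimizes $\|y-X\beta\|^2+\mu^2\|\beta\|^2$, with $\beta_{so}=X^\dagger y$ when $\mu=0$. For the second, $\beta_{spn}=X^\dagger y$. The risks are
\[
 \Risk_{so}=\frac{\E\|Z_{tst}\beta_*-X_{tst}\beta_{so}\|^2}{n_{tst}},\qquad
 \Risk_{spn}=\frac{\E\|X_{tst}(\beta_*-\beta_{spn})\|^2}{n_{tst}}.
\]
We abbreviate
\[
 s=\frac{\theta^2}{\tau^2},\quad \lambda=\frac{\mu^2}{\tau^2},\quad \nu=\frac{\tau_\varepsilon^2}{\tau^2},\quad
 w_Z=\frac{\theta_{tst}^2}{n_{tst}},\quad w_A=\frac{\tau_{tst}^2}{d},\quad
 b=\beta_*^Tu,\quad b_\perp^2=\|\beta_*\|^2-b^2 .
\]
Our theorems restrict only $c$ and $\lambda$, as in Section \ref{sec:background}. By \emph{the regime of} \cite{LS} we mean the special case in which $\mu$, $\tau_\varepsilon$ and $\|\beta_*\|$ are bounded and
\[
 1\ll\tau^2\ll d,\qquad 1\ll\tau_{tst}^2\ll d,\qquad s\ll n,\qquad w_Z\ll\tau_{tst}^2 .
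\]
Formulas are evaluated at $c=d/n$. Evaluating them at the limit of $d/n$ would add an error that can decay arbitrarily slowly.

\section{Generalization Error}\label{sec:theory}

Both theorems contain the term
\[
 \Delta=\nu w_A\,(\lambda\psi/T)',
\]
which does not involve the spike. At $\lambda=0$ it equals $\nu w_A\,c\min(1,c)/(1-c)^2$.

\begin{theorem}[Signal-Plus-Noise Risk]\label{thm:spn}
Let $\eta=\frac{\nu}{d}\big(\frac{w_Z}{1+s}+w_A\big)$, and evaluate $\Delta$ at $\lambda=0$. For $c<1$,
\[
 \Risk_{spn}=\frac{\nu c}{1-c}\left[\frac{w_Z}{1+cs}+w_A\Big(d-\frac{cs}{1+cs}\Big)\right]+\Delta+O(\eta).
\]
For $c>1$,
\[
 \Risk_{spn}=S+\frac{\nu}{c-1}\left[\frac{w_Z(1+cs)}{(1+s)^2}+w_A\Big(d-\frac{cs}{1+s}\Big)\right]+\Delta+O\Big(\eta+\frac Sd\Big),
\]
where
\[
 S=w_Z\Big[b^2\rho^2+b_\perp^2\frac{\rho(1-\rho)}d\Big]+w_A\Big[b^2\rho+b_\perp^2\Big(1-\frac1c\Big)\Big],
 \qquad \rho=\frac{1-1/c}{1+s}.
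\]
\end{theorem}

The two bracketed noise terms are those of \cite[Theorem 3]{LS}. In place of $S$, that theorem has
\begin{equation}\label{eq:oldS}
 \Big(1-\frac1c\Big)\left[w_Z\frac{b^2+\|\beta_*\|^2s/d}{(1+s)^2}+w_A\|\beta_*\|^2\right].
\end{equation}

\begin{theorem}[Signal-Only Risk]\label{thm:so}
Let $\gamma=1+s\phi$. For both $c<1$ and $c>1$, and every $\lambda\in[0,\Lambda]$,
\[
 \Risk_{so}=\mathbf{Bias}+\mathbf{Var}_A+\mathbf{Var}_{A,\varepsilon}+\Delta
 +O\left(\frac{w_Z(b^2+\nu)}{d(1+s)}+\frac{w_A}d\Big(\frac{sb^2}{1+s}+\nu\Big)\right),
\]
where
\[
 \mathbf{Bias}=w_Z\frac{b^2+\nu(s+1/c)\psi}{\gamma^2},\qquad
 \mathbf{Var}_A=w_Ab^2\frac{s(1+s)\psi}{\gamma^2},\qquad
 \mathbf{Var}_{A,\varepsilon}=\nu w_A\left[n\psi+\Big(\frac{\lambda\gamma'}{\gamma}\Big)'\right].
\]
\end{theorem}

These three expressions are identically equal to the three in \cite[Theorem 4]{LS}, as we check at the end of Appendix \ref{app:so}.

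\begin{cor}[Size of the Remainder]\label{cor}
In the regime of \cite{LS}, the following hold.
\begin{enumerate}
\item[(i)] In each theorem, $\Delta$ and the remainder are $o(1)$ times the sum of the other terms.
\item[(ii)] If $w_Z\ll1+s$, each remainder is $o(1/d)$. This holds whenever $\theta_{tst}^2/n_{tst}=O(\theta^2/n)$.
\item[(iii)] If in addition $\tau_\varepsilon\tau_{tst}/\tau\to0$, then $\Delta=o(1/d)$. Theorem 4 of \cite{LS} and the case $c<1$ of its Theorem 3 then hold as printed.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from $\psi\asymp1$, $\gamma\asymp1+s\ll d$, $(\lambda\gamma'/\gamma)'=O(1)$ and $\Delta=O(\nu w_A)$. For (ii), use $w_A\to0$, $S=O(w_Z/(1+s)+w_A)$ and $\theta^2/n=s\tau^2/n\ll1+s$. For (iii), use $d\nu w_A=(\tau_\varepsilon\tau_{tst}/\tau)^2$.
\end{proof}

\begin{prop}[The Corrections Are Necessary]\label{prop:sharp}
There are examples in the regime of \cite{LS} in which
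\begin{enumerate}
\item[(a)] omitting $\Delta$ causes an error of order $1/d$ in both theorems;
\item[(b)] replacing $S$ by \eqref{eq:oldS} causes an error of order $1$;
\item[(c)] $\tau_\varepsilon=0$, $w_Z\gg1+s$, and the remainder in Theorem \ref{thm:so} has order $d^{-3/4}$.
\end{enumerate}
\end{prop}

\paragraph{Proof Idea}
Both risks are determined by four scalar functions $p_X,q_X,h_X,F_X$ of $\lambda$. Let $p,q,h,F$ be the same functions for the noise alone. Inverting one $2\times2$ matrix, whose determinant is $D$, gives (when $\tau=1$)
\[
 p_X=\frac pD,\qquad q_X=\frac qD,\qquad 1-\theta h_X=\frac{1+\theta h}D,\qquad F_X=F-\frac{\lambda D'}D .
\]
By symmetry, the means of $p,q,h$ are determined by $\E F$. Integration by parts shows that $\E F/n$ nearly solves \eqref{eq:quad}. Replacing $p,q,h$ by their means then costs only $O(1/d)$ in expectation, and it turns $D$ into $\gamma$.

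\section{Limitations and Future Work}

\paragraph{Dependent Noise Entries}
The paper \cite{LS} also mentions invariant noise whose entries need not be independent. Weak convergence of the spectrum is not enough there. Replacing the smallest singular value by $e^{-d}$ preserves the spectral limit, but makes $\|A^\dagger\|_F$ exponentially large. With a conditioning assumption, our proof gives the following.

\begin{prop}\label{prop:dep}
Let $d/n$ converge and $s\ll d$. Suppose that $A/\tau$ is orthogonally invariant on both sides, has full rank almost surely, and satisfies (G3). Suppose also that its spectrum converges weakly, in probability, to the same Marchenko--Pastur limit as in the Gaussian case. Then each risk is $1+o(1)$ times its formula in Theorem \ref{thm:spn} or \ref{thm:so}, with $\Delta$ and the remainder omitted.
\end{prop}

\paragraph{Large Test Spikes and Multiple Spikes}
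When $w_Z$ is not $o(1+s)$, an absolute error of $o(1/d)$ can require further terms in the bias, which we have not computed. With $r$ spikes the matrix in Lemma \ref{lem:spike} becomes $2r\times2r$. We leave the resulting formulas to future work.

\section{Conclusion}

In both regression problems, the spike acts through one determinant and its derivatives. This yields the formulas of \cite{LS}, corrected where necessary, with error bounds that are uniform in the spike strength.

\appendix

\section{Proof of Theorem \ref{thm:so} (Signal Only)}\label{app:so}

Dividing $X$, $y$ and $\mu$ by $\tau$ changes neither estimator. We therefore take $\tau=1$, so that $\theta^2=s$, $\mu^2=\lambda$ and $\tau_\varepsilon^2=\nu$.

\subsection{Step 1: Reduce the risk to four scalar functions}

For $M\in\R^{n\times d}$ and $\lambda>0$, let $M_\lambda=(M^TM+\lambda)^{-1}M^T=M^T(MM^T+\lambda)^{-1}$, and let $M_0=M^\dagger$. Define
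\[
 p_M=1-u^TM_\lambda Mu,\qquad q_M=1-v^TMM_\lambda v,\qquad h_M=u^TM_\lambda v,\qquad F_M=\Tr M_\lambda M .
\]
A missing subscript means $M=A$. The singular value decomposition shows that these functions are smooth on $\lambda\ge0$. Since $\big(\frac{\sigma^2}{\sigma^2+\lambda}\big)'=-\big(\frac{\sigma}{\sigma^2+\lambda}\big)^2$, it also gives
\begin{equation}\label{eq:der}
 p_M'=\|M_\lambda^Tu\|^2,\qquad q_M'=\|M_\lambda v\|^2,\qquad F_M'=-\|M_\lambda\|_F^2 .
\end{equation}

\begin{lem}\label{lem:risk}
$\Risk_{so}=w_Z\,\E\big[b^2(1-\theta h_X)^2+\nu p_X'\big]+w_A\,\E\big[sb^2q_X'-\nu F_X'\big]$.
\end{lem}

\begin{proof}
Averaging over $A_{tst}$ gives $\Risk_{so}=w_Z\E(b-u^T\beta_{so})^2+w_A\E\|\beta_{so}\|^2$. Substitute $\beta_{so}=X_\lambda(\theta bv+\varepsilon)$, average over $\varepsilon$, and use \eqref{eq:der}.
\end{proof}

\subsection{Step 2: Remove the spike}

Almost surely $A$ has full rank, so $p(0)q(0)=0$. Hence
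\[
 f=pq/\lambda\qquad\text{and}\qquad D=(1+\theta h)^2+sf
\]
are smooth on $\lambda\ge0$.

\begin{lem}\label{lem:spike}
At every $\lambda\ge0$ where $D>0$,
\[
 p_X=\frac pD,\qquad q_X=\frac qD,\qquad 1-\theta h_X=\frac{1+\theta h}D,\qquad F_X=F-\frac{\lambda D'}D .
\]
\end{lem}

\begin{proof}
The case $\theta=0$ is trivial, and by continuity we may assume $\lambda=\mu^2>0$. Multiplying out shows that
\[
 H_M=\begin{pmatrix}\mu I&M^T\\-M&\mu I\end{pmatrix}
 \quad\text{has inverse}\quad
 \begin{pmatrix}(I-M_\lambda M)/\mu&-M_\lambda\\ M_\lambda^T&(I-MM_\lambda)/\mu\end{pmatrix}.
\]
Put
\[
 U=\begin{pmatrix}u&0\\0&v\end{pmatrix},\qquad
 J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
 N_M=U^TH_M^{-1}UJ=\begin{pmatrix}h_M&p_M/\mu\\-q_M/\mu&h_M\end{pmatrix}.
\]
Since $H_X=H_A+\theta UJU^T$, the resolvent identity gives $N_A-N_X=\theta N_AN_X$. Equivalently,
\[
 I-\theta N_X=(I+\theta N_A)^{-1}.
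\]
As $\det(I+\theta N_A)=D$, comparing entries gives the first three identities. By Sylvester's identity, $\det H_X=D\det H_A$. Also $\det H_M=\mu^{n-d}\det(M^TM+\lambda)$, so
\[
 \det(X^TX+\lambda)=D\det(A^TA+\lambda).
\]
Applying $\lambda\,\partial_\lambda\log$ gives $d-F_X=\lambda D'/D+d-F$.
\end{proof}

\subsection{Step 3: Record rules for expectations}

We use the following form of the delta method.

\begin{defn}
Let $Y$ be a random and $y$ a deterministic smooth function on $[0,\Lambda]$. Write $Y\approx y$ if, for all $j\ge0$ and $k\ge1$, uniformly in $\lambda$ and $\theta$,
\[
 y^{(j)}=O(1),\qquad \|Y^{(j)}-y^{(j)}\|_k=O(d^{-1/2}),\qquad \E Y^{(j)}-y^{(j)}=O(d^{-1}).
\]
\end{defn}

\begin{lem}\label{lem:rules}
The relation $\approx$ is preserved by derivatives, products, and linear combinations with bounded constant coefficients. Moreover, suppose $Y\approx y$.
\begin{enumerate}
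\item[(i)] If $Y(0)=y(0)=0$, then $Y/\lambda\approx y/\lambda$.
\item[(ii)] If $Y>0$, $1/y=O(1)$ and $\|1/Y\|_k=O(1)$ for all $k$, then $1/Y\approx1/y$.
\end{enumerate}
\end{lem}

\begin{proof}
Derivatives and linear combinations are immediate. Part (i) follows from $Y(\lambda)/\lambda=\int_0^1Y'(x\lambda)\,dx$. For products and (ii), write
\begin{align*}
 Y_1Y_2-y_1y_2&=y_1(Y_2-y_2)+y_2(Y_1-y_1)+(Y_1-y_1)(Y_2-y_2),\\
 \frac1Y-\frac1y&=-\frac{Y-y}{y^2}+\frac{(Y-y)^2}{y^2Y}.
\end{align*}
The linear terms have deterministic coefficients with bounded derivatives, so they satisfy both required bounds. In each line, the last term and all its derivatives are $O(1/d)$ in every $L^k$, by the Leibniz rule and H\"older's inequality.
\end{proof}

\subsection{Step 4: Estimate the bulk}

\begin{lem}\label{lem:bulk}
We have $p\approx1-\phi/c$, $q\approx1-\phi$ and $h\approx0$. Moreover,
\[
 -\E F'=n\psi+(\lambda\psi/T)'+O(1/d).
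\]
\end{lem}

\begin{proof}
\emph{Fluctuations.} Let $W$ be the smaller of the Gram matrices $A^TA$ and $AA^T$, and let $R=(W+\lambda)^{-1}$. Then $\|R\|\le K^2$ and $R'=-R^2$. Every $\lambda$-derivative of $A_\lambda$, $A_\lambda A$ or $AA_\lambda$ is therefore a constant times a product of factors $A$, $A^T$, $R$. Its operator norm is at most $CK^C$, where $C$ depends on the order of the derivative. By (G3), we may differentiate under expectations and pass to $\lambda=0$ by dominated convergence. So let $\lambda>0$.

Since $\delta R=-R(\delta W)R$, the derivative of such a product in a direction $\delta A$ has Frobenius norm at most $CK^C\|\delta A\|_F$. Thus $p^{(j)},q^{(j)},h^{(j)}$ have gradients of norm at most $CK^C$, and $F^{(j)}$ has a gradient of norm at most $CK^C\sqrt d$. By (G2) and (G3), the first three are within $O(d^{-1/2})$ of their means in every $L^k$, and
\begin{equation}\label{eq:var}
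 \Var(F^{(j)}/n)=O(d^{-2}).
\end{equation}

\emph{Means.} Put $m=\E F/n$. By invariance, $\E A_\lambda=0$, while $\E A_\lambda A$ and $\E AA_\lambda$ are multiples of the identity. Hence
\[
 \E p=1-m/c,\qquad \E q=1-m,\qquad \E h=0 .
\]
To find $m$, let $G=(A^TA+\lambda)^{-1}$. Then $F=\sum_{i,j}A_{ij}(AG)_{ij}$ and
\[
 \partial_{ij}(AG)_{ij}=G_{jj}-(AGA^T)_{ii}G_{jj}-(AG)_{ij}^2 .
\]
So (G1) and \eqref{eq:der} give $d\,\E F=\E[(n-F)\Tr G+F']$. Multiply by $\lambda/n^2$ and use $\lambda\Tr G=d-F$ to obtain
\[
 c\lambda m=(1-m)(c-m)+e,\qquad e=\Var(F/n)+\lambda m'/n .
\]
This is \eqref{eq:quad} with an error $e$.

In the rest of this proof, each $O(\cdot)$ also bounds every $\lambda$-derivative. By \eqref{eq:var} and Cauchy--Schwarz, $\Var(F/n)=O(d^{-2})$ in this sense, so $e=O(1/d)$. Since $m\le\min(1,c)<(1+c)/2$, $m$ is the smaller root of its quadratic, and
\[
 m-\phi=\frac{2e}{T+\sqrt{T^2-4e}}=\frac eT+O(d^{-2}).
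\]
In particular $m=\phi+O(1/d)$, which proves the three relations. It also gives $e=-\lambda\psi/n+O(d^{-2})$. Therefore $\E F=n\phi-\lambda\psi/T+O(1/d)$, and we differentiate.
\end{proof}

\begin{lem}\label{lem:den}
Almost surely $D>0$ on $[0,\Lambda]$, and $\|(1+s)/D\|_k=O(1)$ for every $k$.
\end{lem}

\begin{proof}
Let $d<n$. Since $p/\lambda=u^T(A^TA+\lambda)^{-1}u$ and $q$ is nondecreasing, $f\ge q(0)/(K^2+\Lambda)$. Now $q(0)$ is the squared length of the projection of $v$ on a uniformly random subspace of dimension $n-d$. It has the $\mathrm{Beta}(\frac{n-d}2,\frac d2)$ law, so
\[
 \E\,q(0)^{-k}=\prod_{i=1}^k\frac{n-2i}{n-d-2i}=O(1).
\]
For $d>n$, exchange $(p,u,d)$ with $(q,v,n)$. In both cases $f>0$ and $1/f$ has bounded moments. Finally, $1\le2(1+\theta h)^2+2sh^2$ and $|h|\le K$, so
\[
 1+s\le2(1+\theta h)^2+s(1+2K^2)\le\Big(2+\frac{1+2K^2}f\Big)D. \qedhere
\]
\end{proof}

\subsection{Step 5: Assemble the risk}

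We use Lemma \ref{lem:rules} throughout. By Lemma \ref{lem:bulk} and \eqref{eq:quad}, $pq\approx\lambda\phi$, so $f\approx\phi$. Since $\theta/\sqrt{1+s}\le1$, we get in turn
\begin{equation}\label{eq:D}
 \frac{1+\theta h}{\sqrt{1+s}}\approx\frac1{\sqrt{1+s}},\qquad
 \frac D{1+s}\approx\frac\gamma{1+s},\qquad
 \frac{1+s}D\approx\frac{1+s}\gamma .
\end{equation}
The last step uses Lemma \ref{lem:den} and $\gamma/(1+s)\ge\phi$. Lemma \ref{lem:spike} now gives
\begin{equation}\label{eq:four}
\begin{aligned}
 (1+s)p_X&\approx(1+s)\frac{1-\phi/c}\gamma,&\qquad (1+s)(1-\theta h_X)^2&\approx\frac{1+s}{\gamma^2},\\
 (1+s)q_X&\approx(1+s)\frac{1-\phi}\gamma,& F-F_X&\approx\frac{\lambda\gamma'}\gamma .
\end{aligned}
\end{equation}
Differentiate where needed, using $\gamma'=-s\psi$, and take expectations. With errors $O\big(\frac1{d(1+s)}\big)$, the quantities
\[
 \E(1-\theta h_X)^2,\quad \E p_X',\quad \E q_X'
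 \qquad\text{equal}\qquad
 \frac1{\gamma^2},\quad\frac{(s+1/c)\psi}{\gamma^2},\quad\frac{(1+s)\psi}{\gamma^2},
\]
respectively. By the last assertion of Lemma \ref{lem:bulk},
\[
 -\E F_X'=n\psi+(\lambda\gamma'/\gamma)'+(\lambda\psi/T)'+O(1/d).
\]
Substituting these four values in Lemma \ref{lem:risk} proves Theorem \ref{thm:so}. \qed

\paragraph{Agreement with the printed formula}
In the notation of \cite{LS}, $T_1=\tau^2T$ and $T_2=(1+c+c\lambda)/T=1+2\psi/c$, and $\gamma$ is the same as ours. The first two terms then agree on substitution. The third term in \cite{LS} is $\nu w_A(n\psi+Q)$, where
\[
 Q=\frac{s\,T_2\psi\,(1+(c+1)s)}{\gamma^2}-\frac{c^2(c+1)s^2}{\gamma^2T^2}-\frac{2c^2s}{\gamma}\Big(\frac1{T^2}-\frac{c\lambda}{T^3}\Big).
\]
From \eqref{eq:phi} we have $T_2\psi=2c^2/T^2-\psi$, $\phi''=2c^3/T^3$ and $\phi T=c-\phi^2$. The last identity and $2c=\phi(1+c+c\lambda+T)$ give
\[
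 (c+1)\Big(\frac{c^2}{T^2}-\psi\Big)-\frac{2c^2\phi}{T^2}
 =\frac{c\phi}{T^2}\big((c+1)\phi-2c\big)=-\phi\psi-\lambda\psi^2 .
\]
Hence $\gamma^2Q=-s\psi-s^2(\phi\psi+\lambda\psi^2)+s\lambda\gamma\phi''=\gamma\gamma'-\lambda(\gamma')^2+\lambda\gamma\gamma''$. This says $Q=(\lambda\gamma'/\gamma)'$.

\section{Proof of Theorem \ref{thm:spn} (Signal Plus Noise)}\label{app:spn}

Take $\lambda=0$ and let $P=I-X^\dagger X$. Then $\beta_*-\beta_{spn}=P\beta_*-X^\dagger\varepsilon$, so as in Lemma \ref{lem:risk},
\begin{equation}\label{eq:spn}
 \Risk_{spn}=w_Z\E(\beta_*^TPu)^2+w_A\E\,\beta_*^TP\beta_*+\nu\,\E[w_Zp_X'-w_AF_X'].
\end{equation}
The last term is $\Risk_{so}$ with $b=0$. At $\lambda=0$ we have
\[
 \phi=\min(1,c),\qquad \psi=\frac{c\phi}{|1-c|},\qquad \Big(\frac{\lambda\gamma'}\gamma\Big)'=-\frac{s\psi}\gamma .
\]
So Theorem \ref{thm:so} gives the bracketed terms of Theorem \ref{thm:spn}, plus $\Delta+O(\eta)$. The matrix $X$ has full rank almost surely, since $F_X(0)=F(0)$. If $c<1$, then $P=0$ and we are done.

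Let $c>1$. Then $P$ is a projection of rank $d-n$, and its law is invariant under conjugation by orthogonal maps that fix $u$. Write $Pu=p_Xu+z$, where $z\perp u$ and $\|z\|^2=p_X-p_X^2$. Averaging over these maps gives
\[
 \E(\beta_*^TPu)^2=b^2\,\E p_X^2+b_\perp^2\frac{\E[p_X-p_X^2]}{d-1},\qquad
 \E\,\beta_*^TP\beta_*=b^2\,\E p_X+b_\perp^2\frac{d-n-\E p_X}{d-1}.
\]
By \eqref{eq:four} and the product rule, $\E p_X^k=\rho^k(1+O(1/d))$ for $k=1,2$. Since $1-\rho\ge1/c$, the first two terms of \eqref{eq:spn} sum to $S(1+O(1/d))$. \qed

\section{Proofs of Propositions \ref{prop:sharp} and \ref{prop:dep}}\label{app:extra}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In all three examples take $\mu=0$, $\beta_*=u$, $n_{tst}=n$ and $\tau^2=\tau_{tst}^2=d^{3/4}$, and then normalize as in Appendix \ref{app:so}. The first two examples do not rely on our theorems. They use the mean of an inverse Wishart matrix, which gives $\E\|A^\dagger\|_F^2=d\min(n,d)/(|n-d|-1)$.

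(a) Let $n=2d$, $\theta=\theta_{tst}=0$ and $\tau_\varepsilon=1$. Both risks equal $\E\|A^\dagger\|_F^2/d=1+1/(d-1)$. Both theorems of \cite{LS} give $1+o(1/d)$.

(b) Let $d=2n$, $\theta=0$ and $w_Z=\tau_\varepsilon=1$. Then $u^TPu$ has the $\mathrm{Beta}(n/2,n/2)$ law, so the three terms of \eqref{eq:spn} tend to $1/4$, $0$ and $1$. Thus $\Risk_{spn}\to5/4$, whereas \eqref{eq:oldS} leads to $3/2$.

(c) Let $n=2d$, $\tau_\varepsilon=0$, $s=d^{1/4}$ and $w_Z=d^{1/2}$. By \eqref{eq:D}, $Y=(\gamma/D)^2\approx1$, and so $hY\approx0$. By invariance, $\E h^2=-\E F'/(nd)\sim\psi/d$. Also $\E[h^2(Y-1)]=O(d^{-3/2})$. Therefore
\[
 \gamma^2\,\E(1-\theta h_X)^2=\E[(1+2\theta h+sh^2)Y]=1+(1+o(1))\frac{s\psi}d .
\]
The first term in Lemma \ref{lem:risk} thus exceeds $\mathbf{Bias}$ by an amount of order $w_Z/(sd)=d^{-3/4}$. The error in the second term is $o(1/d)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
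Take $\tau=1$ and replace both error rates in the definition of $\approx$ by $o(1)$. The proofs of Lemmas \ref{lem:risk}, \ref{lem:spike}, \ref{lem:rules} and \ref{lem:den} still apply. We need a substitute for Lemma \ref{lem:bulk}.

On the event $K\le L$, the nonzero eigenvalues of $A^TA$ lie in $[L^{-2},L^2]$. On this event, $F^{(j)}/n$ is the integral against the spectral distribution of a function that is bounded and Lipschitz, uniformly in $\lambda$. Since $K$ is tight, $F^{(j)}/n$ has the same limit in probability as in the Gaussian case, uniformly in $\lambda$. The bound $|F^{(j)}/n|\le CK^{2j}$ and (G3) upgrade this to $F/n\approx\phi$.

By invariance, we may take $u$ and $v$ uniform on their spheres, independent of each other and of $A$. Given $A$, the functions $p^{(j)},q^{(j)},h^{(j)}$ are $CK^C$-Lipschitz in $u$ and $v$. Their conditional means are the $j$th derivatives of $1-F/d$, $1-F/n$ and $0$. A $1$-Lipschitz function on the unit sphere of $\R^d$ is within $O(d^{-1/2})$ of its mean in every $L^k$ \cite[Theorem 5.1.4]{V}. Applying this to $u$ and to $v$ gives $p\approx1-\phi/c$, $q\approx1-\phi$ and $\|h^{(j)}\|_k=O(d^{-1/2})$.

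Hence \eqref{eq:D} and \eqref{eq:four} hold in the new sense. Since $s\ll d$, we also have $\theta h\approx0$, so $(1+s)(1-\theta h_X)\approx(1+s)/\gamma$. Each expectation computed in Step 5 and Appendix \ref{app:spn} therefore equals its leading value up to a factor $1+o(1)$.
\end{proof}

\end{document}
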